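\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Defn.}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\word}{\mathsf{w}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{Open-Walk Sampling for Approximate Masked MAD\\
Search with Symmetric Nonnegative Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given nonnegative matrices $A\in\mathbb{R}^{d\times m}$ and
$B\in\mathbb{R}^{d\times d}$, we seek the largest entries $c_{ij}$ of
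$C=A^TB$ among the pairs with $a_{ji}=0$. Recommendation and link
prediction need this masked form of maximum all-pairs dot-product (MAD)
search, but wedge and diamond sampling can spend almost all their
samples on masked pairs. We remove this loss when $B$ is symmetric and
is given either explicitly or as a short palindromic product such as
$FF^T$. We assume polynomially bounded entries, with the nonzeros of
$A$ within a constant factor of each other. After nearly linear
preprocessing, we draw unmasked pairs exactly in proportion to
$c_{ij}$, in polylogarithmic expected time each. A
$(1-\varepsilon)$-best new item for a user then takes
$\Ot(d/\varepsilon^2)$ time instead of $d^2$. In an undirected graph on
$n$ vertices, a $(1-\varepsilon)$-best missing link by common neighbors
can be found at every vertex in $\Ot(n^2/\varepsilon^2)$ total time. We
also classify all fixed products of weighted matrices and their
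transposes. Palindromes have nearly linear query time, and under the
online matrix-vector conjecture every other product needs nearly
quadratic time, even for a polynomial approximation. The same dichotomy
holds unconditionally for the space needed to estimate the total
unmasked score.
\end{abstract}

\section{Introduction}

A recommendation is useful only if it is new. Suppose column $\vec a_i$
of $A$ holds the ratings that user $i$ has given to $d$ items, and
column $\vec b_j$ of $B$ holds the similarities of these items to item
$j$. Then $c_{ij}=\vec a_i\cdot\vec b_j$ is the score of $j$ for $i$,
and we want high scores on items that $i$ has not rated. When $A=B$ is
the adjacency matrix of a graph, we want nonadjacent vertices with many
common neighbors, which is the basic method of link
prediction~\cite{LK07}.

Ballard, Kolda, Pinar, and Seshadhri~\cite{BKPS15} introduced the MAD
problem of finding the largest entries of $A^TB$, and proposed diamond
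sampling for it. Two of their three application scenarios are the ones
above. In both, they find the top entries first and discard known pairs
afterwards. We make the restriction part of the problem.

\begin{definition}[Masked $t$-MAD]
Let $A\in\mathbb{R}_{\ge0}^{d\times m}$,
$B\in\mathbb{R}_{\ge0}^{d\times d}$, and $C=A^TB$. A pair $(i,j)$ is
\emph{new} if $a_{ji}=0$. Find an \emph{$\varepsilon$-top-$t$ list}: a
set of $t$ new pairs (or all of them, if there are fewer), each with a
score at least $1-\varepsilon$ times that of every unlisted new pair.
\end{definition}

We also treat the online case, in which $B$ is preprocessed and a
single column $x$ arrives as a \emph{query}. We then write $S$ for the
support of $x$ and $c_j=x\cdot\vec b_j$. The new items are those
outside $S$.

\subsection{Difficulties with previous methods}

Computing all scores takes $d^2$ time per query when $B$ is dense, or a
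full matrix multiplication for a batch. The same cost appears in
computing the closure number $c$ of a graph, which is one more than the
largest number of common neighbors of a nonadjacent
pair~\cite{FRSWW20}. The known bounds for $n$ vertices and edge set $E$
are matrix multiplication time and $O(cn^2+|E|^{3/2})$~\cite{KN21}.

Wedge sampling~\cite{CL99} and diamond sampling~\cite{BKPS15} avoid the
full product; see \cite{LP19} for a comparison. Their error depends on
the mass of \emph{all} entries, however. Take two cliques on $n/2$
vertices and join them by two disjoint edges. Two nonadjacent pairs
have two common neighbors, and the others have at most one. A wedge
sample hits one of the best pairs with probability $O(n^{-3})$, and a
diamond sample does so with probability $O(n^{-4})$. Compressed and
robust multiplication~\cite{Pagh13,BFN26} can set large entries aside,
but pay for their number, which here is $\Theta(n^2)$.

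The closest techniques come from the study of cuts. For an explicit
graph, expander decompositions have been used to sketch cut
values~\cite{ACKQWZ16} and to find and sample edges across which a
query vector changes~\cite{BLN20}. Our sampler for explicit $B$ is a
variant of that idea. Sparsifiers of random
walks~\cite{CCLPT15,APPSV23} preserve cut values of implicit graphs.
For us a cut value is only the \emph{sum} of the new scores, and it can
be $d$ times the score that we want.

\subsection{The sampling approach}

Similarities are often products of sparse matrices, known as
meta-paths~\cite{SHYYW11}. We call a product \emph{palindromic} if it
has the form
\begin{equation}\label{eq:pal}
 F_1F_2\cdots F_h\,Y\,F_h^T\cdots F_2^TF_1^T,\qquad Y=Y^T,
\end{equation}
with nonnegative factors. Examples are an explicit symmetric matrix
($h=0$), the co-occurrence matrix $AA^T$, and any power of an
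undirected graph.

A score is a weighted count of walks through the factors. We call a
walk \emph{open} if it starts in $S$ and ends outside $S$. As in path
and diamond sampling~\cite{JSP15,BKPS15}, we choose one edge and extend
it in both directions. The difference is the choice of edge. We fold
the layered graph of \eqref{eq:pal} at its middle and choose from a
nearly minimum cut between $S$ and the other items. Every open walk
crosses this cut, and we prove that open walks account for a large
share of the crossings.

\subsection{Our contributions}

All upper bounds assume nonnegative, polynomially bounded entries. We
let $\beta$ bound the ratio between nonzero entries of a query. The
notation $\Ot$ hides factors polynomial in the logarithm of the
dimensions and in the number of factors of $B$.

\textbf{Exact sampling of new pairs:} For any sum of palindromic
products, nearly linear preprocessing lets us sample new pairs in
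proportion to their scores in $\Ot(\beta)$ expected time, however small
their share of the total (Theorem~\ref{thm:sample}). The matrix $B$ is
never formed.

\textbf{Nearly linear search:} For such $B$, an $\varepsilon$-top-$t$
list for a query takes $\Ot(d(t+\beta/\varepsilon^2))$ time
(Theorem~\ref{thm:top}). No gap between scores is assumed.
Preprocessing grows by a factor of at most $\Ot(t^2)$. Under the online
matrix-vector (OMv) conjecture, the terms $dt$ and $d\beta$ cannot be
improved polynomially (Theorem~\ref{thm:tight}).

\textbf{A dichotomy:} Fix any product of $n\times n$ weighted matrices
and their transposes, with repetitions allowed. If it is not a
palindrome, then under OMv even a polynomial approximation takes
$n^{2-o(1)}$ time per query. Unconditionally, estimating the total new
score of a $0/1$ query on integer inputs takes $\Ot(n)$ bits of storage
for palindromes and $\Omega(n^2)$ bits for all other products
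(Theorem~\ref{thm:dich}).

\textbf{Application to link prediction:} In an undirected graph, we
find a $(1-\varepsilon)$-best missing link at every vertex in
$\Ot(n^2/\varepsilon^2)$ total time. This holds for common neighbors,
for the Adamic--Adar score, and for the Katz score with damping bounded
away from its critical value. The same time suffices to approximate the
closure number (Corollary~\ref{cor:link}).

\section{Preliminaries and notation}

Until Section~\ref{sec:lower}, $B$ is a sum of palindromic products
with $\ell$ factors in total. We let $n$ bound $\ell$ and all
dimensions, and let $N$ be the total number of nonzeros, rows, and
columns of the factors. Their nonzero entries lie in
$[n^{-O(1)},n^{O(1)}]$. The nonzero entries of a query lie in
$[1,\beta]$, and $\beta$ and $1/\varepsilon$ are at most $n^{O(1)}$.
Arithmetic has unit cost. ``With high probability'' (w.h.p.) means with
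probability $1-n^{-c}$ for any desired constant $c$.

A \emph{$\Psi$-trial} for a query $x$ is a random experiment that
returns each pair $(k,j)$ with $k\in S$ and $j\notin S$ with
probability $x_kb_{kj}/\Psi$, and otherwise returns nothing. The number
$\Psi$ is known to the algorithm. Thus item $j$ appears with
probability $c_j/\Psi$. Trials can be \emph{mixed}. If we choose among
several of them in proportion to their values of $\Psi$, we get a trial
for the sum of their scores, and the values of $\Psi$ add. We allow
$\Psi=0$ when all new scores vanish.

Let $H=(V,E)$ be an undirected graph with weights $w$. We write
$\partial U$ for the edges with exactly one end in $U$, and
$\mincut(X,X')$ for the least weight of a cut separating disjoint sets
$X$ and $X'$. A \emph{hierarchy} is a rooted tree with leaf set $V$,
and we identify each node with the set of leaves below it. A $0/1$
labeling of the nodes \emph{cuts} $U$ if $U$ and its parent have
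different labels. Its cost is the sum of $w(\partial U)$ over the cut
nodes. Let $\Phi(X,X')$ be the least cost of a labeling that is $1$ on
the leaves in $X$ and $0$ on those in $X'$.

\begin{fact}[R\"acke, Shah, and T\"aubig~\cite{RST14};
Peng~\cite{Peng16}]\label{fact:tree}
If the weights are polynomially bounded, a hierarchy of depth
$O(\log|V|)$ can be computed in nearly linear time such that, w.h.p.,
$\Phi(X,X')\le\alpha\mincut(X,X')$ for all disjoint $X,X'$, where
$\alpha=O(\log^4|V|)$.
\end{fact}

This is usually stated for flows: any demand that can be routed in the
tree, with capacity $w(\partial U)$ above node $U$, can be routed in
$H$ with congestion $\alpha$. The form above follows by max-flow
min-cut. Components of $H$ are treated separately and placed under one
root. We need a wider range of weights.

\begin{lemma}\label{lem:trees}
Suppose $H$ has $n^{O(1)}$ vertices and weights in
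$[n^{-O(\ell)},n^{O(\ell)}]$. In $\Ot(|V|+|E|)$ time we can build
$\Ot(1)$ hierarchies of depth $O(\log n)$ such that, w.h.p., for all
disjoint $X,X'$ one of them has
$\Phi(X,X')\le4\alpha\mincut(X,X')$.
\end{lemma}
\begin{proof}
For each power of two $\Lambda$ between the least weight and twice the
total weight, apply Fact~\ref{fact:tree} to
\[
 w_\Lambda(e)=\min\{\max\{w(e),\Lambda/|E|\},\,3\alpha\Lambda\}.
\]
Repeat this $O(\log n)$ times and keep all outputs, so that w.h.p.\ one
succeeds for each $\Lambda$.

Suppose $\mincut(X,X')\in(\Lambda/2,\Lambda]$. Under $w_\Lambda$ the
same cut weighs at most $2\Lambda$, so some labeling has
$w_\Lambda$-cost at most $2\alpha\Lambda$. No edge with
$w(e)>3\alpha\Lambda$ contributes to this cost, and all other edges
have $w\le w_\Lambda$. The true cost is therefore at most
$2\alpha\Lambda$. If the minimum cut is zero, it is zero for every
$w_\Lambda$ and the same argument applies.
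\end{proof}

\section{Open-walk sampling}

We describe the idea for a graph first and then give the general
procedure.

\subsection{Binary inputs}

Let $B$ be the adjacency matrix of an undirected graph $H$, and let $x$
be the indicator of $S$. Then $c_j$ counts the edges from $S$ to $j$,
so we want a uniform edge of $\partial S$. Take a cheapest labeling of
a hierarchy that separates $S$ from its complement. The boundaries of
its cut nodes cover $\partial S$, and their total size is
$\Ot(|\partial S|)$. They can be stored in advance, since the hierarchy
does not depend on $S$. We sample from these boundaries and correct for
overlaps by rejection, in the manner of Karp, Luby, and
Madras~\cite{KLM89}.

\subsection{General inputs}

By mixing, it suffices to treat one product \eqref{eq:pal}. Call its
factors $G_1,\dots,G_p$, where $p=2h+1$. A \emph{walk} is a sequence of
indices $\gamma=(v_0,\dots,v_p)$, and its weight is
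\[
 \wt(\gamma)=\prod_{r=1}^pG_r(v_{r-1},v_r).
\]
So $b_{kj}$ is the weight of all walks from $k$ to $j$. Reversing a
walk preserves its weight.

For $r\le h$, positions $r$ and $p-r$ range over the same index set
$V_r$, and $V_0$ is the set of items. The \emph{folded graph} $H$ has
the disjoint union of $V_0,\dots,V_h$ as its vertices. A walk goes from
$V_0$ down to $V_h$, takes one step there, and comes back. We set
\[
 w(e)=\sum_\gamma\wt(\gamma)\cdot
 \#\{\text{steps of $\gamma$ along $e$}\},
\]
and omit loops and edges of weight zero. The graph has $O(N)$ edges,
and preprocessing applies Lemma~\ref{lem:trees} to it.

Given a query, we choose the hierarchy with the least value
$\Phi=\Phi(S,V_0\setminus S)$ and fix a labeling that attains it. Let
$\mathcal U$ be its set of cut nodes. Algorithm~\ref{alg:trial}
performs one trial.

\begin{algorithm}
\caption{One trial of open-walk sampling}\label{alg:trial}
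\begin{algorithmic}[1]
\State Draw $U\in\mathcal U$ with probability $w(\partial U)/\Phi$
\State Draw $e\in\partial U$ with probability $w(e)/w(\partial U)$
\State Draw a pair $(\gamma,r)$ such that step $r$ of $\gamma$ uses
$e$, with probability $\wt(\gamma)/w(e)$
\If{$v_0\in S$ and $v_p\notin S$}
\State $\mu\gets\#\{(U',r'):U'\in\mathcal U,\
 \{v_{r'-1},v_{r'}\}\in\partial U'\}$
\State With probability $x_{v_0}/(\beta\mu)$, return $(v_0,v_p)$
\EndIf
\end{algorithmic}
\end{algorithm}

One large new score can hide the next ones. To find $t$ items,
Algorithm~\ref{alg:post} repeatedly moves the heavy items into an
excluded set $J$, which may start with up to $t$ forbidden items. We
cannot simply add $J$ to $S$, because its items would then start walks
of their own. Lemma~\ref{lem:exclude} supplies the trials that are
needed, with $\Psi$ at most $\Gamma=\Ot(\beta)$ times the remaining
total score. The parameter $s\ge t$ sets the resolution.

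\begin{algorithm}
\caption{Estimating the new scores}\label{alg:post}
\begin{algorithmic}[1]
\For{$R=\Theta(\ell\log n)$ phases}
\State Set up a $\Psi$-trial for the items outside $S\cup J$
\State Run it $z=\Theta(\Gamma s\varepsilon^{-2}\log n)$ times
\State For $j\notin S\cup J$, set
 $\hat c_j\gets(\Psi/z)\cdot\#\{\text{returns of }j\}$
\State $\hat W\gets\sum_{j\notin S\cup J}\hat c_j$; stop if $\hat W=0$
\State Add to $J$ every $j\notin S\cup J$ with
 $\hat c_j\ge\hat W/(8t)$
\EndFor
\State Return the most recent estimate of each item, in sparse form
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and space}

For Algorithm~\ref{alg:trial}, preprocessing takes $\Ot(N)$ time and
space. Setting up a query takes $\Ot(|S|)$ time, and each trial takes
$\Ot(1)$ time. The set $\mathcal U$ is kept implicitly, since it can be
much larger than $S$. Section~\ref{sec:impl} proves these bounds.

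\section{Analysis of open-walk sampling}

We first compute the distribution of a trial and bound its rejection
rate. We then bound the error of the estimates.

\subsection{Expectation}

\begin{lemma}\label{lem:law}
Algorithm~\ref{alg:trial} is a $\beta\Phi$-trial.
\end{lemma}
\begin{proof}
Consider a triple $(U,\gamma,r)$ in which $U\in\mathcal U$ and step $r$
of $\gamma$ lies in $\partial U$. Lines 1--3 draw it with probability
$\wt(\gamma)/\Phi$. Hence they draw $\gamma$ with probability
$\mu\wt(\gamma)/\Phi$.

If $\gamma$ is open, its ends have different labels, and so do the ends
of one of its steps. The tree path between these two leaves passes from
a cut node $U$ to its parent, or the reverse. Exactly one of the two
leaves is in $U$, so $\mu\ge1$. Thus $\gamma$ is accepted with
probability $x_{v_0}\wt(\gamma)/(\beta\Phi)$. Summing over the walks
from $k$ to $j$ proves the claim.
\end{proof}

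The next lemma is where the palindrome matters.

\begin{lemma}\label{lem:cut}
In the folded graph,
\[
 \mincut(S,V_0\setminus S)\le6p\sum_{k\in S,\;j\notin S}b_{kj}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the weight of all walks, which we may assume is positive.
Draw $\gamma$ with probability $\wt(\gamma)/Z$. Let $\sigma$ and
$\sigma'$ indicate the events $v_0\in S$ and $v_p\in S$. By symmetry,
\[
 \eta:=\Pr[\sigma\ne\sigma']=\frac2Z\sum_{k\in S,\;j\notin S}b_{kj}.
\]
For $v\in V_r$ with $r\le h$, let $\theta(v)$ be the more likely value
of $\sigma$ given $v_r=v$. On $V_0$ we take $\theta$ to be the
indicator of $S$. Other unvisited vertices and ties are labeled
arbitrarily.

Given $v_r$, the parts of $\gamma$ before and after position $r$ are
independent. If $f$ and $f'$ are the conditional means of $\sigma$ and
$\sigma'$, then
\begin{align*}
 \Pr[\theta(v_r)\ne\sigma]&=\Exp\min\{f,1-f\}\\
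 &\le\Exp[f(1-f')+(1-f)f']=\eta .
\end{align*}
The reversed walk has the same distribution, so the \emph{same} labels
satisfy $\Pr[\theta(v_{p-r})\ne\sigma']\le\eta$. A step in either half
therefore changes $\theta$ with probability at most $2\eta$. The middle
step changes it with probability at most $3\eta$. The cut defined by
$\theta$ has weight $Z$ times the expected number of changes, which is
at most $3p\eta Z$.
\end{proof}

\begin{theorem}\label{thm:sample}
Let $B$ be a sum of palindromic products. After $\Ot(N)$ preprocessing,
the following holds w.h.p.\ for all queries $x$. In $\Ot(|S|)$ time we
can set up a $\Psi$-trial that runs in $\Ot(1)$ time and has
\[
 \Psi\le\Ot(\beta)\sum_{j\notin S}c_j .
\]
If the nonzeros of $A$ lie in $[1,\beta]$, then after
$\Ot(N+\nnz(A)+m)$ time we can either report that all new scores vanish
or draw independent new pairs exactly in proportion to $c_{ij}$, in
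$\Ot(\beta)$ expected time each.
\end{theorem}
\begin{proof}
For one product, Lemmas~\ref{lem:trees} and~\ref{lem:cut} and the bound
$x_k\ge1$ give $\Phi\le24\alpha p\sum_{j\notin S}c_j$. Apply
Lemma~\ref{lem:law} and mix over the products. For the second claim,
mix over the columns of $A$ and repeat until a trial returns a pair.
\end{proof}

\subsection{Concentration bounds}

We exclude items by precomputing samplers on random subsets. This
device is familiar from fault-tolerant spanners~\cite{DK11}.

\begin{lemma}\label{lem:exclude}
Let $1\le q\le d$. There is a randomized preprocessing with the
following property. Fix a nonzero query $x$ and a set $J$ of at most
$q$ items outside $S$, and put $W=\sum_{j\notin S\cup J}c_j$. Then
w.h.p.\ we obtain, in $\Ot(q|S|)$ time, a $\Psi$-trial for the items
outside $S\cup J$ that runs in $\Ot(1)$ time and has
$\Psi\le\Gamma W$, where $\Gamma=\Ot(\beta)$. The preprocessing takes
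$\Ot(q^2N)$ time, or $\Ot(N+qd)$ expected time if $B$ is explicit.
\end{lemma}
\begin{proof}
Take an even number $g=\Theta(\log n)$ of independent uniform colorings
of the items with $20q$ colors. In each coloring, every unordered pair
of colors, possibly equal, defines a \emph{group} $I$ consisting of the
items with those colors. The principal submatrix of $B$ on $I$ is again
a sum of palindromic products, and we preprocess it by
Theorem~\ref{thm:sample}.

In one coloring, an item is in $20q$ groups. Two distinct items $k,j$
share $\nu_{kj}$ groups, where $\nu_{kj}$ is $20q$ if their colors
agree and $1$ otherwise. So $\Exp\nu_{kj}\le2$. This gives both
preprocessing bounds, since the diagonal of an explicit $B$ can be
dropped.

Call a group \emph{clean} if it misses $J$. Set up a trial for the
restriction of $x$ to every clean group that meets $S$. Within one
coloring, their values of $\Psi$ sum to at most
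\[
 \Ot(\beta)\sum_{k\in S,\;j\notin S\cup J}\nu_{kj}x_kb_{kj}.
\]
By Markov's inequality, the displayed sum is at most $20W$ with
probability at least $0.9$. Keep the $g/2$ colorings with the smallest
totals of $\Psi$. By a Chernoff bound, w.h.p.\ each kept total is at
most $\Ot(\beta)W$.

For $k\in S$ and $j\notin S\cup J$, the group defined by their colors
is clean with probability at least $1-2q/(20q)=0.9$. So w.h.p.\ every
such pair has a clean group in more than $g/2$ colorings, and hence in
a kept one. Assign the pair to the group of its colors in the first
such kept coloring. The assignment can be computed in $\Ot(1)$ time.
Now mix all trials of the kept colorings, and discard a returned pair
unless it came from its assigned group.
\end{proof}

Below, forbidden items do not count as new, and $\tail_t$ is the sum of
all new scores except the $t$ largest.

\begin{theorem}\label{thm:top}
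Let $B$ be a sum of palindromic products, and let $t\le s\le d$ and
$\varepsilon\le1/4$. Preprocessing takes $\Ot(t^2N)$ time, or
$\Ot(N+td)$ expected time if $B$ is explicit. For any query chosen
independently of the preprocessing, Algorithm~\ref{alg:post} runs in
$\Ot(t|S|+\beta s/\varepsilon^2)$ time and w.h.p.\ satisfies
\begin{equation}\label{eq:err}
 |\hat c_j-c_j|\le\varepsilon\max\{c_j,\ \tail_t/s\}
 \quad\text{for all new }j.
\end{equation}
For $s=d$, the $t$ largest estimates form a $2\varepsilon$-top-$t$
list.
\end{theorem}
\begin{proof}
A phase adds at most $8t$ items to $J$. We use Lemma~\ref{lem:exclude}
with $q=\min\{d,9tR\}$, and give each phase its own copy of the
structure. The current $J$ is then independent of that copy. The time
bounds follow.

Let $W$ be the total score outside $S\cup J$ at the start of a phase.
If $W=0$, the remaining estimates are exact. Otherwise the number of
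returns of $j$ is binomial with mean $zc_j/\Psi$, and
$zW/\Psi=\Omega(s\varepsilon^{-2}\log n)$. Chernoff bounds give,
w.h.p., $|\hat W-W|\le W/4$ and
\[
 |\hat c_j-c_j|\le\varepsilon\max\{c_j,W/(16s)\}
 \quad\text{for all }j\notin S\cup J.
\]
The threshold $\hat W/(8t)$ thus lies between $3W/(32t)$ and
$5W/(32t)$.

An item with $c_j<W/(16s)$ has $\hat c_j\le5W/(64s)$ and is not moved.
So every moved item is estimated with relative error $\varepsilon$. An
item with $c_j\ge W/(4t)$ has $\hat c_j\ge3W/(16t)$ and is moved.

Suppose $W>2\tail_t$. Then the remaining members of the true top $t$
carry at least $W/2$, and those below $W/(4t)$ carry at most $W/4$. So
the phase removes at least $W/4$. Positive values of $W$ lie in
$[n^{-O(\ell)},n^{O(\ell)}]$, and $W$ never increases. Hence the last
phase has $W\le2\tail_t$, which proves \eqref{eq:err}.

Now let $s=d$, assume there are more than $t$ new items, and let $\tau$
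be the $t$th largest new score. Since $\tail_t/d\le\tau$, each error is
at most $\varepsilon\max\{c_j,\tau\}$. Let $j$ be unlisted and put
$\tau'=\max\{c_j,\tau\}$. Every listed item has an estimate of at least
$(1-\varepsilon)\tau'$. If its score is below $\tau'$, its error is at
most $\varepsilon\tau'$. In either case its score is at least
$(1-2\varepsilon)\tau'$.
\end{proof}

The time is sublinear in $d$ when $S$ is small and the new scores are
concentrated. For $s=d$, \eqref{eq:err} also gives
$\|\hat c-c\|_2\le2\varepsilon\|c\|_2$ on the new items. So the squared
distribution that motivates diamond sampling is available under the
mask as well, within total variation $O(\varepsilon)$.

\section{Implementation details}\label{sec:impl}

\subsection{Extending an edge to a walk}

Compute $P_r=\one^TG_1\cdots G_r$ and $Q_r=G_{r+1}\cdots G_p\one$ for
all $r$ in $O(N)$ time. The walks whose $r$th step is $(a,b)$ have
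total weight
\[
 P_{r-1}(a)\,G_r(a,b)\,Q_r(b).
\]
Each edge of $H$ corresponds to two such triples $(r,a,b)$, which are
mirror images of equal weight. This gives $w$.

To execute line 3, pick one of the two triples uniformly. Extend
forward by drawing $v_{i+1}$ in proportion to
$G_{i+1}(v_i,\cdot)Q_{i+1}(\cdot)$, and backward by drawing $v_{i-1}$
in proportion to $P_{i-1}(\cdot)G_i(\cdot,v_i)$. Alias
tables~\cite{Vose91} for these choices have total size $O(N)$. An edge
lies in $O(\log n)$ boundaries of each hierarchy, so the tables for
line 2 have total size $\Ot(N)$.

\subsection{Finding the labeling}

Make each hierarchy binary by inserting auxiliary nodes of infinite
cutting cost. This leaves $\Phi$ unchanged and gives depth
$O(\log^2n)$. Let $f_U(\sigma)$ be the least cost strictly below $U$
when $U$ has label $\sigma$. At a leaf it is $0$, or $\infty$ if the
label is not allowed. Elsewhere,
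\[
 f_U(\sigma)=\!\!\sum_{U'\text{ child of }U}\!\!
 \min\{f_{U'}(\sigma),\,f_{U'}(1-\sigma)+w(\partial U')\},
\]
where $w(\partial U')$ is read as $\infty$ for auxiliary nodes.

We precompute these values for $S=\emptyset$. A query changes them only
at ancestors of leaves in $S$, and we store the changed values
separately. With a fixed rule for ties, the optimal label of any node
is found by descending from the root. This computes $\mu$ in $\Ot(1)$
time.

Line 1 is also a descent. At $U$, choose a child in proportion to its
term in the sum. If the child $U'$ is cut, stop with probability
$w(\partial U')$ divided by that term. Otherwise continue from $U'$.

\section{Lower bounds and the dichotomy}\label{sec:lower}

In the OuMv problem we preprocess a Boolean $D\times D$ matrix $M$. We
then receive $D$ pairs of Boolean vectors $(y,z)$ one at a time, and
must decide for each whether $y^TMz>0$. The OMv conjecture implies that
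no bounded-error algorithm with polynomial preprocessing takes total
time $O(D^{3-\delta})$, for any $\delta>0$~\cite{HKNS15}.

\subsection{Words and folds}

A \emph{word} $\word=\word_1\cdots\word_\ell$ is a formal product of
matrix symbols and their transposes. Some symbols may be declared
symmetric, and these equal their own transposes. We put
$\word^T=\word_\ell^T\cdots\word_1^T$ and call $\word$ a
\emph{palindrome} if $\word^T=\word$. A palindrome always evaluates to
a product of the form \eqref{eq:pal}, with $Y=I$ if $\ell$ is even.

If all symbols are distinct, hardness follows by placing $M$ in a
layered graph. Repeated symbols let walks turn back, and those walks
can swamp the signal. We have to show that this is avoidable for every
word other than a palindrome.

Consider the path on $0,\dots,\ell$. Label its $e$th edge by $\word_e$
in the forward direction and by $\word_e^T$ in the backward direction.
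A \emph{fold} is a walk $\varphi(0),\dots,\varphi(\ell)$ on this path
that reads $\word$. Equivalently, it is a label-preserving map of the
path to itself, so folds can be composed. (Related foldings of words
are studied in~\cite{PH24}.) Let $n_e(\varphi)$ count the steps along
edge $e$. The identity is the only fold from $0$ to $\ell$.

\begin{lemma}\label{lem:fold}
If $\word$ is not a palindrome, there are integers
$\kappa_1,\dots,\kappa_\ell\ge0$ and a set
$\mathcal O\subseteq\{1,\dots,\ell\}$ containing $\ell$ with the
following property. Every fold $\varphi$ other than the identity, with
$\varphi(0)\in\mathcal O\cup\{0\}$ and
$\varphi(\ell)\notin\mathcal O\setminus\{\ell\}$, satisfies
\[
 \sum_e\kappa_en_e(\varphi)<\sum_e\kappa_e .
\]
\end{lemma}
\begin{proof}
Take the convex hull of the vectors $(n_e(\varphi))_e$ over all folds.
It contains $\one$, the vector of the identity. Let $\mathcal F$ be the
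set of folds on the smallest face that contains $\one$. Choose an
integer vector $\kappa$ whose maximum on the hull is attained exactly
on this face. All the vectors have coordinate sum $\ell$, so we may
shift $\kappa$ to be nonnegative. The strict inequality now holds for
every fold outside $\mathcal F$.

Since $\one$ is in the relative interior of its face, some distribution
with support exactly $\mathcal F$ has mean $\one$. Conversely, every
distribution on folds with mean $\one$ is supported in $\mathcal F$. If
$\varphi$ and $\psi$ are independent and each has mean $\one$, then
\[
 \Exp\,n_e(\varphi\circ\psi)
 =\sum_{e'}\Exp[n_{e'}(\psi)]\Pr[\varphi(e')=e]=1 .
\]
Hence $\mathcal F$ is closed under composition.

Choose $\psi\in\mathcal F$ whose image has the fewest edges, say $r$.
Call an interval a \emph{block} if it has $r$ edges and is the image of
a member of $\mathcal F$. By closure and minimality, every member of
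$\mathcal F$ maps each block bijectively, and so monotonically, onto a
block.

The blocks cover all edges. To see this, compose many independent
samples from the distribution above. The result has mean $\one$. With
probability greater than $1-1/\ell$ it has $\psi$ as a factor, and then
its image is a block. An edge in no block would be used fewer than once
in expectation, since $n_e\le\ell$ always.

Distinct blocks share no edge. Otherwise $\psi$ would be monotone on
their union, and its image would have more than $r$ edges. So
$\ell=kr$ for an integer $k$, and the blocks are the intervals between
consecutive multiples of $r$.

The map $\psi$ sends consecutive blocks onto the same interval, and
must do so in opposite directions. Therefore
\[
 \word=\mathsf u\,\mathsf u^T\mathsf u\,\mathsf u^T\cdots
 \quad(k\text{ terms}),\qquad\mathsf u=\word_1\cdots\word_r .
\]
As $\word$ is not a palindrome, $k$ is odd and
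$\mathsf u\ne\mathsf u^T$. A block thus reads $\mathsf u$ only from its
endpoint at an even multiple of $r$ to its endpoint at an odd multiple.
The first and last blocks of $\word$ both read $\mathsf u$. So every
$\varphi\in\mathcal F$ starts at an even multiple and ends at an odd
one.

Let $\mathcal O$ be the set of odd multiples of $r$. A member of
$\mathcal F$ that meets the two conditions on its endpoints goes from
$0$ to $\ell$, so it is the identity.
\end{proof}

\subsection{Classification of products}

A \emph{summary} is a randomized encoding of the input matrices from
which, for any fixed $0/1$ query, the total new score can be estimated
within a factor of $2$ with probability $2/3$.

\begin{theorem}\label{thm:dich}
Fix a word $\word$. Let $B$ be its value on $n\times n$ matrices with
polynomially bounded nonnegative integer entries, and consider $0/1$
queries.

If $\word$ is a palindrome, an $\varepsilon$-top-$1$ list takes
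$\Ot(n/\varepsilon^2)$ time after $\Ot(N)$ preprocessing, and there is
a summary of $\Ot(n)$ bits.

Otherwise, fix constants $c,\delta>0$. Consider the task of returning,
with probability $2/3$, a new item whose score is within a factor $n^c$
of the best. For entries bounded by a polynomial depending on $\word$
and $c$:
\begin{enumerate}
\item Polynomial preprocessing with query time $O(n^{2-\delta})$
refutes the OMv conjecture.
\item Answering $n$ queries offline in time $T$ detects triangles in
$\Theta(n)$-vertex graphs in time $O(T+n^2)$.
\item Every summary needs $\Omega(n^2)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
For a palindrome, the query bound is Theorem~\ref{thm:top}. By
Theorem~\ref{thm:sample}, a trial returns a pair with probability
$1/\Ot(1)$, so $\Ot(1)$ trials estimate the total new score. The
summary stores the hierarchies, the values $w(\partial U)$, and that
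many independent outcomes of lines 2--3 for each node $U$. A trial that
selects $U$ takes its next unused walk. The rest of the trial needs
only the hierarchy. There are $\Ot(n)$ nodes, and every stored number
has $O(\log n)$ bits.

For any other word, take $\kappa$ and $\mathcal O$ from
Lemma~\ref{lem:fold}. Given $M$, use layers $0,\dots,\ell$ of $D$
indices each, so that $n=(\ell+1)D$. For an integer $K$, put
$E_1=K^{\kappa_1}M$ and $E_e=K^{\kappa_e}I$ for $e>1$. The matrix of a
symbol $X$ has $E_e$ in block $(e-1,e)$ whenever $\word_e=X$, and
$E_e^T$ in block $(e,e-1)$ whenever $\word_e=X^T$. Its other blocks are
zero. A symmetric symbol receives both blocks, so its matrix is
symmetric.

Expanding the product gives one term for each fold $\varphi$. The term
lies in block $(\varphi(0),\varphi(\ell))$. It counts at most
$D^{\ell+1}$ walks, each of weight $K^{\sum_e\kappa_en_e(\varphi)}$.

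Given $(y,z)$, let $S$ consist of the support of $y$ in layer $0$, all
layers in $\mathcal O\setminus\{\ell\}$, and the complement of the
support of $z$ in layer $\ell$. Put $\Theta=K^{\sum_e\kappa_e}$. The
identity contributes $\Theta\,(y^TM)_j$ to each new item $j$ of layer
$\ell$. Any other fold that contributes to a new item meets the
conditions of Lemma~\ref{lem:fold}. Together these folds contribute
$O(D^{\ell+1})\Theta/K$, which is below $\Theta/(5n^c)$ for a suitable
$K=D^{O(1)}$.

If $y^TMz>0$, an $n^c$-approximate answer must therefore be an item $j$
of layer $\ell$ with $z_j=1$ and $(y^TM)_j>0$. We can check this
property in $O(D)$ time. Running $O(\log D)$ independent copies solves
OuMv, which proves (1). For (2), let $M$ be the adjacency matrix of the
graph and let $y=z$ range over its columns.

For (3), take $y$ and $z$ to be unit vectors. The total new score is at
least $\Theta$ or below $\Theta/5$, according to the chosen bit of $M$.
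A summary thus recovers any one of $D^2$ arbitrary bits with
probability $2/3$, which requires $\Omega(D^2)$ bits~\cite{KNR99}.
\end{proof}

\subsection{Dependence on the parameters}

\begin{theorem}\label{thm:tight}
Assume the OMv conjecture. Fix $a\in(0,1)$ and $\delta>0$, and let
$b=\Theta(d^a)$. Even for explicit symmetric $B$, no structure with
polynomial preprocessing returns $\varepsilon$-top-$t$ lists with
probability $2/3$ in time $O((db)^{1-\delta})$ in any of these cases:
\begin{enumerate}
\item $t=b+1$, $\beta=1$, $\varepsilon=1/2$;
\item $t=1$, $\beta=3b$, $\varepsilon=1/2$;
\item $t=1$, $\beta=1$, $\varepsilon=1/(b+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We split $M$ into $O(D/b)$ parts and let $B$ be the bipartite graph of
one part, with rows and columns as items. So $d=\Theta(D)$. The set $S$
contains the rows in $y$ and the columns outside $z$. We must detect a
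\emph{witness}, meaning a column in $z$ adjacent to a row in $y$.

In case (1), a part consists of $b$ rows. The new columns with positive
score are exactly the witnesses. If one is unlisted, then the list has
$b+1$ items of positive score, and one of them is a column. So the list
contains a witness whenever one exists.

In cases (2) and (3), split $M$ into $b\times b$ blocks and let a part
be a cyclic diagonal of blocks. Every new row then has score at most
$b$. In case (2), give the rows in $y$ query weight $3b$, so that
witnesses score at least $3b$ and other new columns score $0$. In case
(3), add an item to $S$ that is joined to every column with weight $b$.
Witnesses then score at least $b+1$, and other new items at most $b$.
In both cases the answer is a witness whenever one exists.

Forming the queries and checking the answers takes $O(D^2/b+Db)$ time
per pair $(y,z)$. The queries take $O((D/b)(Db)^{1-\delta})$ time. Both
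bounds are polynomially below $D^2$, even after $O(\log D)$
repetitions.
\end{proof}

\section{Applications of masked MAD}

The algorithms in this section are correct w.h.p., and their running
times are expected values.

\subsection{Recommendation}

The first application is the choice of $t$ new user-item pairs over the
whole matrix.

\begin{corollary}
Let $B$ be explicit and symmetric, and let the nonzeros of $A$ lie in
$[1,\beta]$. Then masked $t$-MAD can be solved in
$\Ot(d^2+(m+t)d\beta/\varepsilon^2)$ time.
\end{corollary}
\begin{proof}
All users start active. In round $r=0,1,\dots$, compute an
$\varepsilon$-top-$\min\{2^r,d\}$ list for each active user by
Theorem~\ref{thm:top}. Evaluate the listed scores exactly and add the
pairs to a pool. Retire each user whose list contains all of that
user's new items. Of the others, keep the $\lceil t/2^r\rceil$ users
whose smallest listed score is largest. Stop after the first round with
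$2^r\ge\min\{t,d\}$, and return the best $t$ pairs in the pool.

A new pair outside the pool belongs to a user who was dropped or who
has a list of at least $t$ items. In either case, $t$ pairs in the pool
have at least $1-\varepsilon$ times its score. The first round costs
$\Ot(md\beta/\varepsilon^2)$. Each later round has $O(t/2^r)$ users and
costs $\Ot(td\beta/\varepsilon^2)$. Preprocessing costs $\Ot(d^2)$ per
round.
\end{proof}

For binary $A$ we can also take $B=AA^T$. Scores then count
user-item-user-item paths, and the open ones are exactly the
three-paths that fail to close into a diamond. Theorem~\ref{thm:top}
finds a $(1-\varepsilon)$-best new item for every user in
$\Ot(md/\varepsilon^2)$ total time, without forming $AA^T$.

\subsection{Link prediction}

Let $G$ be the adjacency matrix of a simple undirected graph on $n$
vertices, with spectral radius $\rho$. The Adamic--Adar score of a pair
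is the sum of $1/\ln\deg k$ over its common neighbors $k$. The Katz
score is the corresponding entry of $\sum_{r\ge1}\zeta^rG^r$.

\begin{corollary}\label{cor:link}
\begin{enumerate}
\item For common neighbors or Adamic--Adar, $\varepsilon$-top-$t$ lists
of non-neighbors for all vertices take $\Ot(n^2(t+\varepsilon^{-2}))$
total time.
\item For Katz scores with $\zeta\ge n^{-O(1)}$ and
$\zeta\rho\le1-\Omega(1)$, the same holds with $t=1$.
\item The closure number $c$ can be approximated within
$1\pm\varepsilon$ in $\Ot(n^2/\varepsilon^2)$ time, and computed
exactly in $\Ot(cn^2)$ time.
\end{enumerate}
\end{corollary}
\begin{proof}
For vertex $i$, let $S$ be its neighborhood and forbid $i$ itself.

For (1), take $B=G$. For Adamic--Adar, let $x_k$ be proportional to
$1/\ln\max\{2,\deg k\}$, so that $\beta=O(\log n)$.

For (2), if some non-neighbor has a positive score, then one at
distance two has score at least $\zeta^2$. The terms with $r>L$
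contribute at most $\zeta^2n^2(\zeta\rho)^{L-1}/(1-\zeta\rho)$ to any
score. This is below $\varepsilon\zeta^2$ for some
$L=O(\log(n/\varepsilon))$. Apply Theorem~\ref{thm:top} to
$B=\sum_{r=1}^{L-1}(\zeta G)^r$ and rescale $\varepsilon$.

For (3), the approximation is one plus the largest estimate in (1) with
$t=1$. For the exact value, let $S$ be the closed neighborhood of $i$
and use Theorem~\ref{thm:sample} with $B=G$. Each edge leaving $S$ is
returned with probability $1/\Psi$, so $O(\Psi\log n)$ trials list all
of them w.h.p. They determine the number of common neighbors of $i$
with each non-neighbor. Each non-neighbor receives fewer than $c$ such
edges, so $\Psi=\Ot(cn)$.
\end{proof}

\subsection{Limitations}

The results are asymptotic. The logarithmic factors in
Fact~\ref{fact:tree} are large, and we report no experiments. Signed
similarities are not covered, nor are asymmetrically normalized scores
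such as rooted PageRank. The hard instances in Theorem~\ref{thm:dich}
use weights, and the theorem classifies single products rather than
their sums. Theorems~\ref{thm:top} and~\ref{thm:tight} leave a gap
between $1/\varepsilon$ and $1/\varepsilon^2$.

\begin{thebibliography}{99}
\bibitem{APPSV23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and
S.~Vadhan, ``Singular value approximation and sparsifying random walks
on directed graphs,'' arXiv:2301.13541, 2023.
\bibitem{ACKQWZ16} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin,
D.~P. Woodruff, and Q.~Zhang, ``On sketching quadratic forms,'' in
\emph{ITCS}, 2016.
\bibitem{BKPS15} G.~Ballard, T.~G. Kolda, A.~Pinar, and C.~Seshadhri,
``Diamond sampling for approximate maximum all-pairs dot-product (MAD)
search,'' in \emph{ICDM}, 2015, arXiv:1506.03872.
\bibitem{BLN20} J.~van~den Brand, Y.~T. Lee, D.~Nanongkai, R.~Peng,
T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang, ``Bipartite matching in
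nearly-linear time on moderately dense graphs,'' in \emph{FOCS}, 2020.
\bibitem{BFN26} K.~Bringmann, N.~Fischer, and V.~Nakos, ``Robustifying
sparse matrix multiplication,'' arXiv:2607.01427, 2026.
\bibitem{CCLPT15} D.~Cheng, Y.~Cheng, Y.~Liu, R.~Peng, and S.-H. Teng,
``Spectral sparsification of random-walk matrix polynomials,''
arXiv:1502.03496, 2015.
\bibitem{CL99} E.~Cohen and D.~D. Lewis, ``Approximating matrix
multiplication for pattern recognition tasks,'' \emph{J. Algorithms},
vol.~30, 1999.
\bibitem{DK11} M.~Dinitz and R.~Krauthgamer, ``Fault-tolerant spanners:
better and simpler,'' in \emph{PODC}, 2011.
\bibitem{FRSWW20} J.~Fox, T.~Roughgarden, C.~Seshadhri, F.~Wei, and
N.~Wein, ``Finding cliques in social networks: a new distribution-free
model,'' \emph{SIAM J. Comput.}, vol.~49, 2020.
\bibitem{HKNS15} M.~Henzinger, S.~Krinninger, D.~Nanongkai, and
T.~Saranurak, ``Unifying and strengthening hardness for dynamic
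problems via the online matrix-vector multiplication conjecture,'' in
\emph{STOC}, 2015.
\bibitem{JSP15} M.~Jha, C.~Seshadhri, and A.~Pinar, ``Path sampling: a
fast and provable method for estimating 4-vertex subgraph counts,'' in
\emph{WWW}, 2015.
\bibitem{KLM89} R.~M. Karp, M.~Luby, and N.~Madras, ``Monte-Carlo
approximation algorithms for enumeration problems,''
\emph{J. Algorithms}, vol.~10, 1989.
\bibitem{KN21} T.~Koana and A.~Nichterlein, ``Detecting and enumerating
small induced subgraphs in $c$-closed graphs,'' \emph{Discrete Appl.
Math.}, vol.~302, 2021.
\bibitem{KNR99} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized
one-round communication complexity,'' \emph{Comput. Complexity},
vol.~8, 1999.
\bibitem{LK07} D.~Liben-Nowell and J.~Kleinberg, ``The link-prediction
problem for social networks,'' \emph{JASIST}, vol.~58, 2007.
\bibitem{LP19} S.~S. Lorenzen and N.~Pham, ``Revisiting wedge sampling
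for budgeted maximum inner product search,'' arXiv:1908.08656, 2019.
\bibitem{Pagh13} R.~Pagh, ``Compressed matrix multiplication,''
\emph{ACM Trans. Comput. Theory}, vol.~5, 2013.
\bibitem{Peng16} R.~Peng, ``Approximate undirected maximum flows in
$O(m\,\mathrm{polylog}(n))$ time,'' in \emph{SODA}, 2016.
\bibitem{PH24} I.~Pratt-Hartmann, ``Walking on words,'' in \emph{CPM},
2024.
\bibitem{RST14} H.~R\"acke, C.~Shah, and H.~T\"aubig, ``Computing
cut-based hierarchical decompositions in almost linear time,'' in
\emph{SODA}, 2014.
\bibitem{SHYYW11} Y.~Sun, J.~Han, X.~Yan, P.~S. Yu, and T.~Wu,
``PathSim: meta path-based top-$k$ similarity search in heterogeneous
information networks,'' \emph{PVLDB}, vol.~4, 2011.
\bibitem{Vose91} M.~D. Vose, ``A linear algorithm for generating random
numbers with a given distribution,'' \emph{IEEE Trans. Softw. Eng.},
vol.~17, 1991.
\end{thebibliography}

\end{document}
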